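# On the Time-Optimality of Finite-Time Approximate Ratio Consensus in Unknown Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed ADMM over a directed graph (digraph) needs the average of $n$ local values to accuracy $\epsilon$. Ratio consensus delivers it in a time governed by the mixing time $\chi$, although a maximum can be found within the diameter. We ask whether any protocol can be faster when the nodes know their out-degrees and the diameter, but not the topology. Suppose that $\chi$, the message length and the delay bound $\bar\tau$ are at most a small power of $\nu=\min\{n,1/\epsilon\}$. We prove that every broadcast protocol then needs $\Omega((1+\bar\tau)\chi\log\nu)$ steps on some digraph of diameter two, even with identifiers, shared randomness and unlimited computation. For fixed diameter and $\epsilon=n^{-\Theta(1)}$, ratio consensus with min/max termination is therefore worst-case optimal up to a constant factor. We also treat nodes that know their out-neighbors and address them separately. For them, a lower bound polynomial in $\nu$ holds at diameter six.

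## I. Introduction

This paper concerns the time that distributed optimization algorithms spend on averaging in digraphs. The algorithm AsyAD-ADMM of Jiang, Grammenos, Kalyvianaki and Charalambous [1] alternates local minimizations with a finite-time approximate averaging step, as do the methods in [2], [3]. In [1], that step combines two protocols. Ratio consensus [4], [5] computes the average, and min- and max-consensus decide when to stop [6].

The two protocols have very different speeds. Max-consensus ends after $D$ rounds, where $D$ is the diameter. Ratio consensus must wait for a random walk to mix, and in the experiments of [1] it reaches the cap of 1000 steps at $\epsilon=0.01$. With identifiers and two-way links this wait is avoidable, since the nodes can add their values along a tree in $O(D)$ rounds [7]. The nodes in [1] know $D$, so one may hope for a similar shortcut in digraphs.

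Known lower bounds leave that possibility open. The bound in [8] covers a restricted class of smooth local iterations. Those in [9], [10] rest on networks in which some nodes are far apart, and those in [11] on anonymous networks that change over time. The closest work is by Kuhn and Oshman [12]. They show that approximate counting with $b$-bit messages takes $\Omega(\min\{n,\epsilon^{-2}\}/b)$ rounds in digraphs of diameter two. Their nodes are not given their out-degrees. That is the information on which ratio consensus rests, and with it the error decays geometrically.

We work with a fixed digraph, reliable links and known out-degrees. Let $\nu=\min\{n,1/\epsilon\}$. Our contributions are the following.

- **Broadcast protocols.** If the mixing-time bound $\chi$, the message length $b$ and the delay bound $\bar\tau$ are at most a small power of $\nu$, then $\Omega((1+\bar\tau)\chi\log\nu)$ steps are necessary at diameter two (Theorem 1). For fixed $D$ and $\epsilon=n^{-\Theta(1)}$, this matches ratio consensus in all three factors.
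- **Real-valued messages.** A bound of the same form holds with no limit on messages, provided that the protocol is deterministic and anonymous (Theorem 2).
- **Point-to-point protocols.** Nodes that know and individually address their out-neighbors still need $(1+\bar\tau)\nu^{\Omega(1)}$ steps at diameter six, if $(1+\bar\tau)b\le\nu^{1/10}$ (Theorem 3). We have no matching upper bound in this model.

The main tool is an inequality for many players with overlapping inputs (Lemma 3). It reduces an arbitrary interactive protocol to an additive bookkeeping rule.

## II. Preliminaries

### A. Notation and graph theory

Let $\mathcal G$ be a strongly connected digraph with nodes $v_1,\dots,v_n$ and out-degrees $\mathcal D_j^+$. The column-stochastic matrix $P$ has $p_{lj}=1/(1+\mathcal D_j^+)$ if $l=j$ or $v_l$ is an out-neighbor of $v_j$, and $p_{lj}=0$ otherwise.

The *mixing time* of $\mathcal G$ is the least $k$ such that $\|P^kx\|_1\le\frac12\|x\|_1$ for every $x$ whose entries sum to zero. The class $\mathfrak G(n,D,\chi)$ consists of the $n$-node digraphs with diameter at most $D$ and mixing time at most $\chi$.

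For $x\in\mathbb T=\mathbb R/\mathbb Z$, let $|x|_{\mathbb T}$ be the distance to the nearest integer, and let $\mathbf e(x)=e^{2\pi\mathrm ix}$.

### B. Standard inequalities

In every complex $L^p$ space with $p\ge2$, we have [13]
$$\|a+w\|^2+\|a-w\|^2\le2\|a\|^2+2(p-1)\|w\|^2.\tag{1}$$
For real numbers $\gamma_j$ and independent fair signs, Khintchine's inequality [14] states that
$$\mathbb E\Big|\sum_j\pm\gamma_j\Big|\ge\Big(\tfrac12\sum_j\gamma_j^2\Big)^{1/2}.\tag{2}$$

## III. Problem Formulation

The aim in [1] is to minimize $\sum_if_i(x)$, where only $v_i$ knows $f_i$. Of the three ADMM updates, only the $z$-update requires communication. It asks every node to approximate the average of the values $x_i^{k+1}+\lambda_i^k/\rho$.

We study the scalar case, called *$\epsilon$-averaging*. Node $v_i$ holds $y_i\in[0,1]$, and all nodes must estimate $\bar y=\frac1n\sum_iy_i$ to within $\epsilon$. This is also the problem of locating the minimizer to within $\epsilon$ when
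$$f_i(x)=\tfrac12(x-y_i)^2.\tag{3}$$
Our lower bounds therefore apply to every optimization algorithm for these costs, whether or not it uses ADMM.

**Assumption 1.** Each node knows its input, its out-degree, its unique identifier and the identifiers of its in-neighbors. All nodes know $n,D,\chi,\bar\tau,\epsilon$, and they share a step counter and a random string. Local computation and memory are unlimited.

**Assumption 2.** Each edge carries one $b$-bit string per step. Silence counts as one of these strings.

We distinguish three kinds of protocols.

- In a *broadcast* protocol, a node sends the same message to all its out-neighbors. This is how nodes communicate in [1].
- In a *point-to-point* protocol, a node also knows the identifiers of its out-neighbors and may send a different message to each.
- An *anonymous* protocol is a deterministic broadcast protocol without identifiers, in which a node sees only the multiset of arriving messages. For these protocols we drop Assumption 2.

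## IV. Asynchronous Operation and Consensus Algorithms

### A. Asynchrony description

**Assumption 3.** A message sent at step $k$ arrives at one of the steps $k+1,\dots,k+d$, where $d=1+\bar\tau$.

A protocol *solves $\epsilon$-averaging in $T$ steps* on a class of digraphs if the following holds for every digraph in the class, all inputs and all admissible delays. With probability at least $2/3$, every node holds an $\epsilon$-accurate estimate at step $T$. In our lower bounds, every message takes exactly $d$ steps.

### B. Ratio consensus with min/max termination

The nodes execute one round every $d$ steps. Starting from the inputs $y^0$ and the all-ones vector $w^0$, they compute
$$y^{k+1}=Py^k,\qquad w^{k+1}=Pw^k,\qquad z_j^k=y_j^k/w_j^k.$$
Every $D$ rounds they start a min- and a max-consensus on the current ratios. They stop when the two results differ by at most $\epsilon/2$, and output the smaller one. This is the method of [6], on which the $z$-update of [1] is modeled. The following estimate is standard.

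**Lemma 1.** For $\epsilon\le1/2$, this protocol solves $\epsilon$-averaging on $\mathfrak G(n,D,\chi)$ in $O(d\chi\log(n^D/\epsilon))$ steps. Messages of $C\log(n^D/\epsilon)$ bits suffice, for an absolute constant $C$.

*Proof:* See Appendix I. ∎

## V. Main Results

The hard digraphs are built on two levels. Many independent *columns* hold the inputs, and a comparatively small set of *hubs* keeps the diameter low. We describe the two levels and then state the bounds.

### A. The network

There are $M$ columns. The hubs are $r$ *collectors*, a *root* and a *distributor*. All remaining nodes are *spare*.

Every collector and every spare node has an edge to the root. The root has an edge to the distributor, and the distributor has an edge to every other node. For broadcast protocols, we also give the root and each collector an edge to every other node.

Column $m$ contains $s=\lfloor n/(2M)\rfloor$ *sources*, which all hold the same input $\beta_m\in\{0,1\}$. Every other node holds $0$. Identifiers are fixed in advance.

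The *wiring* $c_m$ of a column specifies its internal edges, its edges to the root, and a list of *taps*. A tap is a set of column nodes together with a *label*. All nodes of a tap get an edge to one common collector. The same set may be tapped several times, but different taps of a column go to different collectors.

The *transcript* $\Pi$ lists the messages sent by the collectors and the root before step $T$. The *replay* of a candidate transcript is the execution in which these nodes are forced to send $\Pi$, while all other nodes follow the protocol.

**Definition 1.** Let $L\ge1$ and $A\ge\max\{3,L+1\}$ be integers. A probability distribution on wirings is an *$(L,A)$-column* if the following conditions hold.

- **(C1)** There are at most $A^2/2$ non-source nodes and at most $A$ taps. The labels lie in a set $\Lambda$ with $|\Lambda|\le e^A$.
- **(C2)** In any replay of a deterministic protocol, the nodes of a tap and their messages to its collector are determined by $\Pi$, $m$, $\beta_m$, the label and the collector. What the root receives from the column before step $(L+1)d$ is determined by $\Pi$, $m$ and $c_m$.
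- **(C3)** There is $\theta\in\mathbb T$ such that every function $\varphi:\Lambda\to\mathbb T$ satisfies
$$\mathbb E\Big|\sum_{\text{taps}}\varphi(\text{label})-\theta\Big|_{\mathbb T}\ge\frac1{2A}.$$

One may think of $\varphi$ as the amount that a collector books for a tap. Condition (C3) says that no such rule books the total $\theta$ for every wiring, even modulo one. The next lemma turns this into a statement about all protocols.

**Lemma 2.** Given an $(L,A)$-column, put $r=2^{18}A^{10}$ and $M=2A^3rdb$, and suppose that $\nu\ge(3A)^{15}db$. Independently for each column, draw the wiring, a fair bit $\beta_m$, and uniformly random distinct collectors for the taps. Then the network has at least $n/4$ spare nodes. Moreover, if $T<(L+1)d$, the root's estimate at step $T$ is $\epsilon$-accurate with probability less than $3/5$.

*Proof:* See Appendix II. ∎

### B. The columns

*1) The broadcast column:* Given integers $q,L\ge1$, put
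$$N_0=q,\qquad h_l=\lceil N_l/q\rceil,\qquad N_{l+1}=N_l+h_l,\qquad A=2N_L-N_0.$$
Layer $0$ consists of the sources. For $0\le l<L$, layer $l+1$ has $N_l$ nodes. A wiring is a length $t\in\{0,\dots,L\}$.

- For $l<t$, every node of layer $l$ has an edge to every node of layer $l+1$, and layer $l$ is tapped $h_l$ times.
- If $t<L$, layer $t$ is tapped $N_{t+1}$ times.
- Every node in layer $L$ or beyond layer $t$ has a single edge, to the root.

The label of a tap is its layer. Length $t<L$ has probability $h_t/A$, and length $L$ has probability $N_L/A$.

For $l<L$, the nodes of layer $l$ have out-degree $N_{l+1}$ whenever $t\ge l$. Their out-degree therefore does not reveal whether the column ends there.

*2) The point-to-point column:* A node that addresses its edges separately can send large amounts of opposite signs, hoping that those which miss the collectors cancel later. The second column is designed to defeat such strategies.

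Let $q\ge72$, $\Delta=q^{10}$, $W=q^{20}$ and $L=\lfloor q/32\rfloor$. The column has layers $0,\dots,L$ of *junctions*. Layer $0$ is a single junction, to which every source has an edge.

Divide layer $l$ into as few groups of at most $q$ junctions as possible. Layer $l+1$ consists of one *successor* for each junction, one *twin* for each group, and $W$ *bins*. A junction outside layer $L$ has edges to $\Delta$ private *relays*, each of out-degree one.

The *routing* $R_l$ of the relays of layer $l$ is drawn as follows, with all choices independent.

1. In each group, a uniformly chosen junction *splits*. Each of its relays goes to the twin with probability $1/2$.
2. Each remaining relay is *diverted* with probability $q^{-8}$. Otherwise it goes to the successor of its junction.
3. Each diverted relay *exits* with probability $1/q$. Otherwise it goes to a uniformly random bin.

To obtain a wiring, draw $R_0,\dots,R_{L-1}$, a fair coin, and a uniformly random junction $v$ outside layer $0$. Let $v$ lie in layer $l+1$. The layers before $l$ follow their routings.

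- On tails, all relays of layer $l$ exit.
- On heads, the relays that $R_l$ sends to $v$ keep that edge. All other relays of layer $l$ exit, and so do the relays of $v$, if it has any.

All unused junctions and relays, and all junctions of layer $L$, have a single edge, to the root.

Each exiting relay is a tap. If it belongs to junction $a$ in layer $j$, its label consists of its name, the routings $R_0,\dots,R_{j-2}$, and the set of relays that $R_{j-1}$ sends to $a$. Items with negative indices are omitted.

### C. Lower bounds

**Theorem 1 (Broadcast protocols).** Let Assumptions 1–3 hold, let $\chi\ge18$, and suppose that
$$\Gamma:=\Big(\frac{\min\{n,1/\epsilon\}}{(1+\bar\tau)\,b}\Big)^{1/15}\ge3\chi.$$
Every broadcast protocol that solves $\epsilon$-averaging in $T$ steps on $\mathfrak G(n,2,\chi)$ satisfies
$$T\ge\frac{(1+\bar\tau)\,\chi}{36}\,\ln\frac\Gamma\chi.$$

*Proof:* See Appendix III. ∎

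**Corollary 1 (Optimality).** Fix $D\ge2$ and $a\ge1$. Suppose that $n^{-a}\le\epsilon\le n^{-1/a}$, $\chi\ge18$, $b\ge C\log(n^D/\epsilon)$ and $\max\{\chi,b,1+\bar\tau\}\le\nu^{1/34}$. For large $n$, the least time in which a broadcast protocol solves $\epsilon$-averaging on $\mathfrak G(n,D,\chi)$ is
$$\Theta\big((1+\bar\tau)\,\chi\log(1/\epsilon)\big),$$
with constants depending only on $a$ and $D$. Ratio consensus with min/max termination attains it.

*Proof:* Here $\Gamma/\chi\ge\nu^{1/30}$. Combine Theorem 1 with Lemma 1. ∎

**Theorem 2 (Anonymous protocols).** Let $\chi\ge18$ and $\Gamma':=\min\{1/(32\epsilon),\,n^{1/3}/\chi\}\ge3$. Whatever its message length, every anonymous protocol that solves $\epsilon$-averaging in $T$ steps on $\mathfrak G(n,2,\chi)$ satisfies
$$T\ge\frac{(1+\bar\tau)\,\chi}{36}\,\ln\Gamma'.$$

*Proof:* See Appendix III. ∎

**Theorem 3 (Point-to-point protocols).** Let Assumptions 1–3 hold. Suppose that $\nu=\min\{n,1/\epsilon\}$ exceeds an absolute constant and that $(1+\bar\tau)b\le\nu^{1/10}$. Every point-to-point protocol that solves $\epsilon$-averaging in $T$ steps on all $n$-node digraphs of diameter at most six satisfies
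$$T\ge\tfrac1{32}(1+\bar\tau)\,\nu^{1/600}.$$

*Proof:* See Appendix IV. ∎

In particular, no protocol in either model has running time and message length polynomial in $D$, $\log n$ and $\log(1/\epsilon)$. This remains true without delays and for the costs (3).

**Remark 1.** Theorem 1 needs restrictions of the stated kind. With messages of order $n\log(n/\epsilon)$ bits, flooding all inputs takes $D$ rounds. With short messages it takes $O(n)$ rounds, and the randomized estimator of [15] can be run in $O(D+\epsilon^{-2})$ rounds. We have not optimized the exponents or constants.

**Remark 2.** The theorems concern the first average computed in an unknown digraph. Nodes with identifiers can eventually learn the topology, so the bounds should not be multiplied by the number of ADMM iterations.

**Remark 3.** Combining long paths with a congested shortcut is a familiar device [16]. Bounding correlations one transcript at a time is the discrepancy method [17], and random allocation of inputs appears in [18]. The idea of reducing to product functions was suggested by [19], [20], although we use no result from those papers. Theorem 2 uses the classical indistinguishability argument surveyed in [21]. The new ingredients are the two columns and Lemmas 3 and 4.

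## VI. Numerical Example

The broadcast column can be checked by hand for $q=1$ and $L=3$, where $(N_0,\dots,N_3)=(1,2,4,8)$. Table I lists its taps.

**Table I.** Number of taps in each layer.

| Length | Probability | Layer 0 | Layer 1 | Layer 2 |
|---|---|---|---|---|
| $t=0$ | $1/15$ | 2 | 0 | 0 |
| $t=1$ | $2/15$ | 1 | 4 | 0 |
| $t=2$ | $4/15$ | 1 | 2 | 8 |
| $t=3$ | $8/15$ | 1 | 2 | 4 |

Eight columns of length 3 produce $(8,16,32)$ taps. So do one column of length 0, two of length 1 and four of length 2. Anonymous collectors therefore cannot tell eight columns holding a $1$ from seven, until information has travelled the whole length of a column.

## VII. Conclusions and Future Directions

In large unknown digraphs of fixed diameter, and within the parameter range of Corollary 1, no broadcast protocol improves on the worst-case time of ratio consensus by more than a constant factor. Knowing the diameter tells the nodes when to stop, but it does not let them stop sooner. Even individually addressed messages leave a polynomial cost.

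Two questions remain open. One is the exact dependence on $\chi$ for point-to-point protocols. The other is the correct power of $n$ when the mixing time is unrestricted.

## Appendix I. Proof of Lemma 1

The diagonal of $P$ is positive, and its nonzero entries are at least $1/n$. Hence every entry of $P^k$ is at least $n^{-D}$ for $k\ge D$. It follows that $w_j^k\ge n^{1-D}$, and that the mixing time is at most $Dn^{D-1}$. We may take $\chi$ to be the actual mixing time. The vector $y^0-\bar yw^0$ has zero sum and $1$-norm at most $n$, so for $k\ge D$,
$$|z_j^k-\bar y|\le n^D\,2^{-\lfloor k/\chi\rfloor}.$$
The stopping test thus succeeds within $O(\chi\log(n^D/\epsilon))$ rounds. Its output is accurate because $\bar y$ is a weighted mean of the ratios.

To limit the message length, store all values as multiples of a unit $\eta$, round outgoing shares down, and keep the remainder at the sender. Both sums are then conserved exactly, and all weights stay positive. After $k$ rounds, each state vector is within $2n^2(k+1)\eta$ of the exact one in $1$-norm. By the bounds above, some $\eta=(\epsilon/n^D)^{O(1)}$ changes the ratios in rounds $k\ge D$ by at most $\epsilon/8$ until termination. ∎

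## Appendix II. Proof of Lemma 2

Let $\Omega=\{\varnothing\}\cup(\Lambda\times\{0,1\})$. The *view* of collector $i$ is $X_i\in\Omega^M$. Its $m$-th entry is $(\alpha,\beta_m)$ if the collector received a tap with label $\alpha$ from column $m$, and $\varnothing$ otherwise. Put $S=\sum_m\beta_m$ and $c=(c_1,\dots,c_M)$.

**Lemma 3.** Under (C1) and (C3), with $r=2^{18}A^{10}$ and any $M$, all functions $g_i:\Omega^M\to\mathbb C$ with $|g_i|\le1$ satisfy
$$\mathbb E\,\Big|\,\mathbb E\Big[\mathbf e(\theta S)\prod_{i=1}^rg_i(X_i)\,\Big|\,c\Big]\Big|\le e^{-M/(2A^2)}.\tag{4}$$

*Proof:* **Step 1: one column.** We claim that all complex numbers $u_{\alpha,\beta}$ of modulus at most one satisfy
$$\mathbb E_{c_1}\Big|\,\mathbb E_\beta\,\mathbf e(\theta\beta)\prod_{\text{taps}}u_{\text{label},\beta}\Big|\le1-A^{-2}.\tag{5}$$
The left side is subharmonic in each variable, so we may assume that all moduli equal one. Write $u_{\alpha,0}/u_{\alpha,1}=\mathbf e(\varphi(\alpha))$. The left side becomes
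$$\mathbb E\cos\Big(\pi\Big|\sum_{\text{taps}}\varphi(\text{label})-\theta\Big|_{\mathbb T}\Big).$$
By concavity and (C3), this is at most $\cos(\pi/(2A))\le1-A^{-2}$.

**Step 2: the induction.** Put $p=64A^4$. Give $\varnothing$ weight $1$ and every other point of $\Omega$ weight $1/(2|\Lambda|r)$. Let $\|\cdot\|$ be the $L^p$ norm for the product of these weights. Let $V_M$ be the supremum of the left side of (4) over all $g_i$ with $\|g_i\|\le1$, so that $V_0=1$. We will show that
$$V_M\le\kappa^A\big(1-\tfrac34A^{-2}\big)V_{M-1},\qquad\kappa=(2|\Lambda|r)^{1/p}.\tag{6}$$

Let $B$ be the inner conditional expectation in (4) for the first $M-1$ columns. It is a multilinear map of $r$ functions, with values in $L^1$ and norm $V_{M-1}$. Slice each $g_i$ along the last column:
$$a_i=g_i(\cdot,\varnothing),\qquad f_{i,\omega}=g_i(\cdot,\omega)/\kappa\quad(\omega\ne\varnothing).$$
All these slices have norm at most one.

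Given $c_M$ and $\beta_M$, let the last column's taps carry the symbols $\omega_1,\dots,\omega_h$, where $h\le A$. They go to random distinct collectors $i_1,\dots,i_h$. Let $J$ be the expectation, over these collectors, of $B$ evaluated with $f_{i_j,\omega_j}$ in slot $i_j$ and $a_i$ in every other slot $i$. The left side of (4) is at most
$$\kappa^A\,\mathbb E_{c_M}\big\|\mathbb E_{\beta_M}\mathbf e(\theta\beta_M)J\big\|_{L^1}.\tag{7}$$
We bound (7) for arbitrary $a_i$ and $f_{i,\omega}$ in the unit ball. It is convex in each $a_i$, so we may assume that $\|a_i\|=1$.

**Step 3: one tap.** Choose linear functionals $\psi_i$ of norm one with $\psi_i(a_i)=1$. Write
$$f_{i,\omega}=u_{i,\omega}a_i+w_{i,\omega},\qquad u_{i,\omega}=\psi_i(f_{i,\omega}).$$
Then $|u_{i,\omega}|\le1$, $\|w_{i,\omega}\|\le2$ and $\psi_i(w_{i,\omega})=0$. The last property gives $\|a_i-\zeta w_{i,\omega}\|\ge1$ for all $\zeta\in\mathbb C$. By (1),
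$$\|a_i+\zeta w_{i,\omega}\|^2\le1+8p|\zeta|^2.$$

Fix $j$ and condition on the collectors of the other taps. Then $i_j$ is uniform on a set $I$ of size $r-h+1\ge r/2$. Let $F(\zeta)$ be the value of $B$ with $a_i+\zeta w_{i,\omega_j}$ in *every* slot $i\in I$, and any fixed vectors of norm at most one in the other slots. Then
$$\|F(\zeta)\|_{L^1}\le V_{M-1}\,e^{4p|I||\zeta|^2}.$$
Cauchy's estimate on the circle $|\zeta|=(8p|I|)^{-1/2}$ gives $\|F'(0)\|_{L^1}\le5\sqrt{p|I|}\,V_{M-1}$.

Replacing $f_{i_j,\omega_j}$ by $u_{i_j,\omega_j}a_{i_j}$ subtracts exactly $F'(0)/|I|$ from the conditional expectation. This has norm at most $5\sqrt{2p/r}\,V_{M-1}$.

**Step 4: all taps.** Make this replacement for $j=1,\dots,h$ in turn. The result is $\mathbb E\big[\prod_ju_{i_j,\omega_j}\big]\,B(a_1,\dots,a_r)$.

Put $u_\omega=\frac1r\sum_iu_{i,\omega}$. Independent uniform indices would be distinct except with probability at most $h^2/(2r)$. Hence the scalar factor is within $A^2/r$ of $\prod_ju_{\omega_j}$, and
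$$\Big\|J-\prod_ju_{\omega_j}\,B(a_1,\dots,a_r)\Big\|_{L^1}\le\Big(5A\sqrt{\frac{2p}r}+\frac{A^2}r\Big)V_{M-1}\le\frac{V_{M-1}}{4A^2}.$$
Neither the numbers $u_\omega$ nor $B(a_1,\dots,a_r)$ depend on $c_M$ or $\beta_M$. Applying (5) in (7) proves (6).

Finally, $|g_i|\le1$ implies $\prod_i\|g_i\|\le(1+1/r)^{rM/p}\le e^{M/p}$. Since $A\ge3$ and $|\Lambda|\le e^A$, we have $1+A\ln(2|\Lambda|r)\le10A^2$. Thus $e^{1/p}\kappa^A\le e^{1/(4A^2)}$, and iterating (6) gives (4). ∎

*Proof of Lemma 2:* We have $4MA^2=2^{21}A^{15}db\le\nu$. There are at most $n/2$ sources. The other column nodes and the hubs number at most $MA^2/2+r+2\le MA^2\le n/4$. So at least $n/4$ nodes are spare.

Also $\bar y=sS/n$ and $s/n\ge1/(4M)>2\epsilon$. An accurate estimate therefore yields $S$ by rounding. Suppose that the root's rounded answer $\hat S$ equals $S$ with probability at least $3/5$, and fix a random string for which this remains true. Then
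$$\operatorname{Re}\,\mathbb E\,\mathbf e\big(\theta(S-\hat S)\big)\ge\tfrac15.\tag{8}$$

Consider the replay of a candidate transcript $\Pi$. The messages of the distributor and the spare nodes depend only on $\Pi$. By (C2), everything that collector $i$ observes is determined by $\Pi$ and $X_i$. Everything that the root observes up to step $T$ is determined by $\Pi$ and $c$.

Let $g_i^\Pi(X_i)\in\{0,1\}$ indicate that the protocol, given these observations, would make collector $i$ send its part of $\Pi$. Define $g_0^\Pi(c)$ likewise for the root. By induction on the steps, the true transcript equals $\Pi$ exactly when all these indicators equal one. In that case $\hat S$ is a function of $\Pi$ and $c$. Therefore
$$\mathbb E\,\mathbf e\big(\theta(S-\hat S)\big)=\sum_\Pi\mathbb E\Big[g_0^\Pi(c)\,\mathbf e\big(-\theta\hat S(\Pi,c)\big)\,\mathbf e(\theta S)\prod_{i=1}^rg_i^\Pi(X_i)\Big].$$
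Since $T<Ad$, there are at most $2^{(r+1)Adb}\le e^{0.7rAdb}$ terms. By Lemma 3, each has modulus at most $e^{-rAdb}$. This contradicts (8). ∎

## Appendix III. Proofs of Theorems 1 and 2

*The broadcast column is an $(L,A)$-column.* It has at most $\sum_lh_l+N_L=A$ taps. Since $2L\le A$ and $N_L\le A$, (C1) holds.

In a replay, the state of a node in layer $l\le t$ is determined by the hubs' messages, $\beta_m$, and the in-edges and out-degrees of layers $0,\dots,l$. These edges and degrees are the same for all $t\ge l$. Any influence of $\beta_m$ must cross $L+1$ edges to reach the root. This gives (C2).

Let $a_{t,l}$ be the number of taps with label $l$ when the length is $t$. For every $l<L$,
$$\sum_{t<L}h_t\,a_{t,l}=h_lN_{l+1}+h_l(N_L-N_{l+1})=N_L\,a_{L,l}.\tag{9}$$
Take $\theta=1/(2N_0)$ and put $\delta_t=\sum_la_{t,l}\varphi(l)-\theta$. By (9), in $\mathbb T$,
$$N_L\delta_L-\sum_{t<L}h_t\delta_t=-N_0\theta=-\tfrac12.$$
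The triangle inequality gives $A\,\mathbb E|\delta_t|_{\mathbb T}\ge1/2$, which is (C3).

We also note that $N_{l+1}+q\le(1+1/q)(N_l+q)$. Hence
$$A<4q\,e^{L/q}.\tag{10}$$

*Diameter and mixing time.* Every non-hub has an edge to a hub, and every hub has an edge to all other nodes. So the diameter is at most two.

Under $P$, a non-hub sends at least the fraction $1/(q+2)$ of its mass to the hubs, because $h_l/(1+N_l+h_l)\ge1/(q+2)$. A hub spreads its mass uniformly, and a spare node keeps half of its mass. Consequently $(P^2)_{ij}\ge1/(n(q+2))$ for every spare node $i$ and every $j$.

With at least $n/4$ spare nodes, $P^2$ therefore contracts zero-sum vectors in $1$-norm by the factor $1-1/(4(q+2))$. The mixing time is at most $6(q+2)\le18q$. We take $q=\lfloor\chi/18\rfloor\ge\chi/36$, so that all these digraphs lie in $\mathfrak G(n,2,\chi)$.

*Proof of Theorem 1:* Put $L=\lfloor q\ln(\Gamma/\chi)\rfloor\ge1$. By (10), $3A\le12q\Gamma/\chi\le\Gamma$. Lemma 2 applies and gives $T\ge(L+1)d\ge dq\ln(\Gamma/\chi)$. ∎

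*Proof of Theorem 2:* Put $L=\lfloor q\ln\Gamma'\rfloor\ge1$. Then $A<4q\Gamma'$ and $4A^3\le n$. Use $M=A$ columns, of which $h_t$ have length $t$ for each $t<L$, and $N_L$ have length $L$. Give every tap its own collector. The hubs and non-source column nodes number at most $A^3/2+A^2+2\le n/4$, so at least $n/4$ nodes are spare.

Compare two executions. In the first, exactly the columns of length $L$ hold a $1$. In the second, exactly the other columns do. The two averages differ by
$$\frac{sN_0}n\ge\frac q{4A}>\frac1{16\Gamma'}\ge2\epsilon.$$

Classify each node in a layer $l\le t$ by the pair $(l,\beta_m)$. Classify each collector, separately, by the pair of its tap. The root and the distributor form their own classes, and all remaining nodes form one more. By (9), each class of collectors has the same size in both executions.

Two statements now follow by simultaneous induction on the steps $k<(L+1)d$.

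1. Nodes of the same class have the same state, within and across the two executions.
2. The column classes $(l,0)$ and $(l,1)$ have the same state while $k<ld$.

Indeed, for every node except the root, its class determines its input, its out-degree and the multiset of classes of its in-neighbors. The root's in-neighbors differ between the executions only in having class $(L,1)$ or $(L,0)$, and the second statement covers this difference.

Before step $(L+1)d$, the root thus holds the same estimate in both executions. That estimate cannot be $\epsilon$-accurate in both. ∎

## Appendix IV. Proof of Theorem 3

Suppose that each relay carries a value in $\mathbb T$. The *size* of a value $x$ is $|x|_{\mathbb T}$. Let $\operatorname{out}(a)$ be the sum of the values on the relays of junction $a$. Let $\operatorname{in}(v)$ be the sum over the relays routed to junction $v$.

**Lemma 4.** Fix any values on the relays of layer $l$, and then draw $R_l$. Let $\Phi=\sum_a|\operatorname{out}(a)|_{\mathbb T}$ over layer $l$, and $\Phi'=\sum_v|\operatorname{in}(v)|_{\mathbb T}$ over layer $l+1$. Then
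$$\mathbb E\min\{\Phi',1\}\ge\min\{\Phi,1\}-8/q.$$

*Proof:* Let $Z_a$ be the total size on the relays of $a$, and put $z_a=\min\{Z_a,1/4\}$.

**Case 1: $\sum_az_a\ge3q^7$.** We show that the twins alone give $\Phi'\ge1$ with high probability.

Each junction $a$ has a set of relays with total size in $[z_a,1/2]$. If $Z_a\le1/2$, take all of them. Otherwise take one relay of size at least $1/4$, or add smaller ones until the total reaches $1/4$. Represent their values by real numbers $\gamma_j\in[-1/2,1/2]$.

Suppose that $a$ splits, and condition on the routing of its other relays. Its twin receives $x+\sigma$, where $x$ is fixed, $\sigma=\frac12\sum_j\pm\gamma_j$ and $|\sigma|\le1/4$. Since $|x+\sigma|_{\mathbb T}+|x-\sigma|_{\mathbb T}\ge2|\sigma|$, symmetry, (2) and the Cauchy–Schwarz inequality give
$$\mathbb E|x+\sigma|_{\mathbb T}\ge\mathbb E|\sigma|\ge\frac{z_a}{3\sqrt\Delta}.$$

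Each junction splits with probability at least $1/q$. So the twins' contribution to $\Phi'$ has mean $\mu\ge q$. It is a sum of independent terms in $[0,1/2]$, and its variance is at most $\mu/2$. By Chebyshev's inequality, it is below $1$ with probability at most $2/q$.

**Case 2: $\sum_az_a<3q^7$.** Call $a$ *heavy* if $Z_a\ge1/4$, and *light* otherwise. Define the following total sizes:

- $Y_0$, on the diverted relays of light junctions;
- $Y_1$, on the diverted relays of heavy junctions;
- $Y_2$, on the exiting relays of heavy junctions.

Then $\mathbb EY_0\le3/q$. Heavy junctions have at most $12q^{17}$ relays in all. The probability that two of these enter the same bin is at most $72q^{34}q^{-16}/W\le1/q$.

Outside that event, the bins contribute at least $Y_1-Y_2-Y_0$ to $\Phi'$. Each successor or twin is fed by a single junction. By the triangle inequality, successors and twins together contribute at least $\max\{\Phi-Y_1,0\}-Y_0$. With $U=\max\{\Phi,Y_1\}$, we obtain
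$$\Phi'\ge U-Y_2-2Y_0.$$

By concavity, $\min\{U-Y_2,1\}\ge\min\{U,1\}-Y_2/U$, where $0/0$ is read as $0$. Given the set of diverted relays, $Y_2$ has mean $Y_1/q\le U/q$. The total expected loss is therefore at most $1/q+6/q+1/q$. ∎

*The point-to-point column is an $(L,A)$-column with $A=q^{34}$.* The layer sizes obey $k_{l+1}\le(1+1/q)k_l+W+1$. Hence $k_l\le qW$, and the total number $K$ of junctions is at most $q^{22}$. There are at most $K\Delta\le q^{32}$ relays, and at most $K\Delta(K+2)^{K\Delta}\le e^A$ labels. This gives (C1).

A label determines the part of the column from which its relay can be reached. It also determines the neighbor lists of all nodes in that part, apart from the relay's own collector. No other column node hears an exiting relay. Within the column, a path from a source to the root has more than $L$ edges. This gives (C2).

For (C3), take $\theta=1/2$ and any $\varphi$, and let $\delta$ be the expectation in (C3). The full routing $R_0,\dots,R_{L-1}$ assigns a label to every relay, and hence the value $\varphi(\text{label})$. The values in layer $l$ depend only on $R_0,\dots,R_{l-1}$. Put $\operatorname{out}(v)=0$ in layer $L$.

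For a junction $v$, let $\delta_0(v)$ and $\delta_1(v)$ be the errors $|\sum\varphi-1/2|_{\mathbb T}$ of the wirings obtained from $v$ on tails and on heads. The two sums differ by $\operatorname{out}(v)-\operatorname{in}(v)$. Therefore
$$\sum_v\mathbb E|\operatorname{out}(v)-\operatorname{in}(v)|_{\mathbb T}\le\sum_v\mathbb E[\delta_0(v)+\delta_1(v)]\le2K\delta.\tag{11}$$

Let $F_l=\mathbb E\min\{\sum_a|\operatorname{out}(a)|_{\mathbb T},1\}$, with the sum taken over layer $l$. If $a_0$ is the junction of layer $0$ and $v$ lies in layer $1$, then $\delta_0(v)=|\operatorname{out}(a_0)-1/2|_{\mathbb T}$. Hence $F_0\ge1/2-2K\delta$. Applying Lemma 4 conditionally on the earlier routings gives
$$F_{l+1}\ge F_l-\frac8q-\sum_{v\text{ in layer }l+1}\mathbb E|\operatorname{out}(v)-\operatorname{in}(v)|_{\mathbb T}.$$
Since $F_L=0$ and $8L/q\le1/4$, summing and using (11) yields $0\ge1/4-4K\delta$. Thus $\delta\ge1/(16K)\ge1/(2A)$.

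*Proof of Theorem 3:* Take $q=\lfloor\nu^{1/600}\rfloor$. For large $\nu$ we have $q\ge72$ and $(3A)^{15}db\le3^{15}\nu^{0.95}\le\nu$, so Lemma 2 applies.

A given junction outside layer $L$ has no exiting relay in its routing with probability at most $(1-q^{-9}/2)^\Delta\le e^{-q/2}$. The network has at most $MK\le\nu$ junctions. For large $\nu$, with probability at least $11/12$, all such junctions therefore have an exiting relay.

In that event every node reaches the root within four edges, and the root reaches every node within two. So the diameter is at most six.

The protocol then succeeds on the random network with probability at least $\frac23\cdot\frac{11}{12}>\frac35$. By Lemma 2,
$$T\ge(L+1)d\ge\frac{d(q+1)}{32}\ge\frac{d\,\nu^{1/600}}{32}.\qquad∎$$
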